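# Constrained Sparsest Input Selection for $q$ Topologies Has Approximation Exponent $1/2$ Unless $\mathrm{NP}=\mathrm{RP}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smallest set of admissible input–state links that makes each of $q$ given network topologies structurally controllable. We give a randomized polynomial-time algorithm with expected approximation ratio at most $4\sqrt q$. Unless $\mathrm{NP}=\mathrm{RP}$, every such algorithm has ratio $\Omega(\sqrt{q/\log q})$ for large fixed $q$, even when each topology alone is a polynomially solvable instance. The natural linear programming relaxation has worst-case integrality gap $\Theta(\sqrt q)$. The difficulty comes from links that share an input, since dedicated inputs allow ratio $O(\log q)$. The same orders of approximability hold for one known state matrix with $q$ distinct eigenvalues and given left eigenspaces. For that problem we also obtain a randomized $O(n^{1/3})$-approximation, where $n$ is the number of states.

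## 1. Introduction

A structured system is structurally controllable if some choice of its free parameters makes it controllable (Lin, 1974). The property is equivalent to a reachability condition together with a matching condition (Dion et al., 2003). Constrained sparsest input selection asks for the fewest admissible input–state links that satisfy both.

For one topology, the problem is polynomially solvable with dedicated inputs (Pequito et al., 2016) and under a grouping condition on the inputs (Zhang et al., 2024). It always has a $2$-approximation (Zhang and Zhou, 2019). Zhang et al. (2026) proved that it is NP-hard and APX-hard in general. Their reduction uses the fact that two links from one input cannot both belong to a matching. Thus sharing inputs makes the problem hard, but on one topology the loss is at most a factor of two.

Actuators are usually installed once, whereas the network may be reconfigured or lose edges. This leads to the same problem with $q$ topologies, each of which must be controllable through the same links. Menichetti et al. (2016) studied a related requirement for common driver nodes in multilayer networks. Treating the topologies separately gives ratio $2q$. When each scenario requires a base of a single matroid, logarithmic ratios are known (Gupta et al., 2014; Adjiashvili et al., 2015), but shared inputs introduce a second matroid. The multistage matching problem of Chimani et al. (2020) counts only unions of consecutive matchings, and so has an immediate $2$-approximation.

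A single known state matrix poses a similar problem, because every eigenvalue imposes its own matching condition. Olshevsky (2014) proved logarithmic hardness in this setting. Zhang and Zhou (2018) characterized the feasible input patterns and gave an approximation algorithm for the case in which all positions are admissible.

This paper determines the approximability of both problems under prescribed input patterns, up to a factor $O(\sqrt{\log q})$ and assuming $\mathrm{NP}\ne\mathrm{RP}$. We prove the following.

- A randomized reduction from Label Cover gives the lower bound $\Omega(\sqrt{q/\log q})$ for large fixed $q$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.1).
- A randomized algorithm has expected ratio $4\sqrt q$ (Theorem 6.2). This matches the integrality gap of the natural linear programming (LP) relaxation up to a constant (Proposition 5.3). If every input has at most $\Delta$ admissible links, ratio $\Delta\lceil\ln 2q\rceil+1$ is also achievable (Proposition 6.3).
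- For a known state matrix with given left eigenspaces, the same algorithm has expected ratio $O(\min\{\sqrt q,n^{1/3}\})$ (Corollary 6.4). No polylogarithmic ratio is possible unless NP has randomized quasi-polynomial-time algorithms (Corollary 5.2).

Allowing inputs to be shared therefore changes the achievable ratio from $O(\log q)$ to $q^{1/2-o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$.

## 2. Preliminaries and Problem Formulation

### 2.1. Structured systems and the graph criterion

Let $A$ and $B$ be $\{0,*\}$-patterns for the system $\dot x=\widetilde Ax+\widetilde Bu$. Write $X$ for the set of $n$ states and $U$ for the set of inputs. An entry $A_{ij}=*$ is a *state edge* $x_j\to x_i$. An entry $B_{ij}=*$ is an *admissible link* $u_j\to x_i$, with *head* $x_i$. Let $E$ be the set of admissible links. For $S\subseteq E$, let $B_S$ be the pattern that retains only $S$.

A *source SCC* is a strongly connected component of the state digraph that no edge enters from another component. A *matching* is a set of state edges and links with distinct tails and distinct heads. The pair $(A,B_S)$ is structurally controllable if and only if both of the following hold (Dion et al., 2003):

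1. Every source SCC contains the head of a link in $S$.
2. Some matching of state edges and links in $S$ has every state as a head.

### 2.2. Constrained sparsest input-link selection

Given patterns $A_1,\dots,A_q$ on the same states and one pattern $B$, our main problem is

$$
(P_q)\qquad \min_{S\subseteq E}|S|\quad\text{subject to }(A_t,B_S)\text{ being structurally controllable for all }t\in[q].
$$

Here $[q]=\{1,\dots,q\}$. The case $q=1$ is the problem of Zhang et al. (2026). For a known real matrix $A$, the companion problem is

$$
(P_{\rm num})\qquad \min_{S\subseteq E}|S|\quad\text{subject to }(A,\widetilde B)\text{ being controllable for some realization }\widetilde B\text{ of }B_S.
$$

In $P_{\rm num}$, $q$ denotes the number of distinct eigenvalues. For the $t$th eigenvalue we are given a matrix $Y_t$ whose $k_t$ rows form a basis of the left eigenspace. We assume that ranks of its submatrices can be computed exactly in polynomial time.

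Throughout, $S=E$ is assumed feasible, and $\mathrm{OPT}$ is the optimal value. A *randomized $\alpha$-approximation* runs in polynomial time and always returns a feasible set, of expected size at most $\alpha\,\mathrm{OPT}$.

### 2.3. Matroid formulation

We follow Schrijver (2003) for matroid terminology. A *requirement of rank $d$* is a nonempty family consisting of the common bases of two rank-$d$ matroids on $E$. A set *meets* a requirement if it contains a member of it.

For a rank-$d$ matroid $\mathcal M$ on $X$, let $\mathcal B(\mathcal M)$ consist of the sets of $d$ links that have distinct inputs and whose heads form a base of $\mathcal M$. If this family is nonempty, it is a requirement. The first matroid is the partition of $E$ by inputs, truncated to rank $d$. The second is inherited from $\mathcal M$, with links of equal head made parallel.

**Lemma 2.1.** *Feasibility in $P_q$ is equivalent to meeting $2q$ requirements. Feasibility in $P_{\rm num}$ is equivalent to meeting $q$ requirements, of ranks $k_1,\dots,k_q$.*

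*Proof.* For $A_t$, let $\mathcal R_t$ consist of the sets formed by one link into each source SCC. These sets are the bases of a partition matroid, so $\mathcal R_t$ is a requirement. Condition 1 says that $S$ meets it.

The head sets of matchings of state edges are the independent sets of a transversal matroid on $X$. Let $\mathcal M_t$ be its dual. A member of $\mathcal B(\mathcal M_t)$ completes some maximum matching of state edges to a matching as in condition 2. Conversely, take a matching as in condition 2, and extend the heads of its state edges to a base of the transversal matroid. The links of the matching whose heads lie outside this base form a member of $\mathcal B(\mathcal M_t)$. Hence condition 2 says that $S$ meets $\mathcal B(\mathcal M_t)$.

For $P_{\rm num}$ we recall the criterion of Zhang and Zhou (2018). By the Popov–Belevitch–Hautus test, controllability means that $\operatorname{rank}Y_t\widetilde B=k_t$ for all $t$. Expand a maximal minor of $Y_t\widetilde B$ by multilinearity. Each choice of one link per participating input gives a different monomial, whose coefficient is the minor of $Y_t$ on the chosen heads. So some maximal minor is a nonzero polynomial exactly when $S$ meets $\mathcal B(\mathcal M_t)$, where $\mathcal M_t$ is now the column matroid of $Y_t$. A generic real realization makes all $q$ such polynomials nonzero at once. ∎

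## 3. Source Problem and Reduction Construction

### 3.1. Label Cover

An instance of Label Cover consists of a biregular bipartite graph with sides $V$ and $W$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi:\Sigma\to\Sigma'$ for each edge. A labeling $(a_v),(b_w)$ satisfies an edge $vw$ with map $\pi$ if $\pi(a_v)=b_w$. The *value* is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). See Feige (1998) for the regular form.

**Theorem 3.1.** *There is an integer $\kappa\ge1$ with the following property. Let $L\ge1$ be an integer and $D=2^L$. A 3SAT formula of size $\mu$ can be transformed in time $\mu^{O(L)}$ into a Label Cover instance with $|\Sigma'|\le|\Sigma|<D^\kappa$. Its value is $1$ if the formula is satisfiable, and at most $D^{-7}$ otherwise.*

By taking disjoint copies, we may assume that $N=|V|$ is divisible by $100$.

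### 3.2. Construction of the systems

It is convenient to pass through an *assignment instance*. This consists of a set of inputs, a set of links each belonging to one input, and $q$ *scenarios*. Scenario $t$ has a nonempty set $Z_t$ of *demands* and a partial map $\varphi_t$ from links to $Z_t$. A set $S$ *serves* scenario $t$ if one can choose, for each $z\in Z_t$, a link $e\in S$ with $\varphi_t(e)=z$, so that the chosen links have distinct inputs.

Part (a) below uses the one-state case of the cycle gadget of Zhang et al. (2026).

**Lemma 3.2 (Realization).** *Given an assignment instance, add one link $e_0$ on a new input. One can construct in polynomial time:*

*(a) an instance of $P_q$ on these links, in which topology $t$ is structurally controllable exactly when $e_0$ is selected and scenario $t$ is served;*

*(b) an instance of $P_{\rm num}$ on these links, with an integer matrix having eigenvalues $0,1,\dots,q$. The requirement for $0$ is met exactly when $e_0$ is selected. The requirement for $t\in[q]$ is met exactly when scenario $t$ is served.*

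*In (a), every topology has one source SCC and is acyclic apart from self-loops, and every state has at most one admissible link.*

*Proof.* Create a state $x_0$ as the head of $e_0$, and a state $s_e$ as the head of each other link $e$.

(a) Add a state $x_0'$ and $\max_t|Z_t|$ downstream states. In topology $t$, identify $Z_t$ with a subset of the downstream states and include these edges:

- an edge from $x_0$ to every other state;
- a self-loop at every $s_e$ and at every downstream state outside $Z_t$;
- the edge $s_e\to\varphi_t(e)$ whenever $\varphi_t(e)$ is defined.

The only source SCC is $\{x_0\}$, so condition 1 says that $e_0$ is selected.

Consider a matching as in condition 2. It contains $x_0\to x_0'$, the only edge entering $x_0'$, and hence no other edge leaving $x_0$. Each $z\in Z_t$ is therefore matched from some $s_e$ with $\varphi_t(e)=z$. The self-loop at $s_e$ is then unavailable, so the matching contains $e$. These links have distinct inputs, and they serve scenario $t$.

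Conversely, take links $e$ that serve scenario $t$, together with the edges $s_e\to\varphi_t(e)$, the link $e_0$ and the edge $x_0\to x_0'$. Self-loops match all remaining states.

(b) Order $x_0$ and the states $s_e$, with $x_0$ first. Let $J$ be the nilpotent matrix that sends each coordinate vector to the next and the last to zero. Let $\Phi_t$ have rows indexed by $Z_t$, with entry $1$ in position $(\varphi_t(e),s_e)$ whenever this is defined, and zeros elsewhere. Add disjoint copies of $Z_1,\dots,Z_q$ as states, and put

$$
A=\begin{bmatrix}
J&&&\\
\Phi_1(I-J)&I&&\\
\vdots&&\ddots&\\
\Phi_q(qI-J)&&&qI
\end{bmatrix}.
$$

The left kernel of $A$ is spanned by the coordinate vector of $x_0$, which gives the claim for $0$. For $t\in[q]$, put $Y_t=[\,\Phi_t\;\;0\cdots I\cdots0\,]$, with the identity in block $t$. Then $Y_tA=tY_t$, and $t$ has algebraic multiplicity $|Z_t|$. So the rows of $Y_t$ form a basis of the left eigenspace. The heads of $|Z_t|$ links index independent columns of $Y_t$ exactly when $\varphi_t$ maps those links bijectively onto $Z_t$. ∎

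We now build a random assignment instance from a Label Cover instance given by Theorem 3.1. Fix

$$
L\ge6,\qquad D=2^L,\qquad q\ge800\,\kappa LD^2,\qquad m=LND. \tag{3.1}
$$

**Inputs and links.** There are $m$ inputs $u=(i,v,j)$, where $i\in[L]$, $v\in V$ and $j\in\mathbb Z_D$. Each input has a *label link* $(u,a)$ for every $a\in\Sigma$, and one *reserve link*.

**Tests.** Each scenario consists of an ordered list of $N/100$ *tests*. All tests are drawn independently as follows.

1. Choose $w\in W$ uniformly. Choose $L$ edges $v_1w,\dots,v_Lw$ at $w$ independently and uniformly, and call their maps $\pi_1,\dots,\pi_L$.
2. Independently choose a uniform function $g:\Sigma'\to\mathbb Z_D$ and uniform shifts $\sigma_1,\dots,\sigma_L\in\mathbb Z_D$.

Position $i$ is *active* unless an earlier test of the same scenario drew the same vertex $v_i$ in position $i$.

The test has $D$ *lanes*, indexed by $j\in\mathbb Z_D$. At an active position $i$, lane $j$ uses the input

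$$
u_{i,j}=(i,v_i,j+\sigma_i)
$$

and *accepts* the label links $(u_{i,j},a)$ with $g(\pi_i(a))=j$. A lane is *open* for $S$ if $S$ contains an accepted link at each of its active positions. The set $S$ *passes* the test if some lane is open.

**Demands.** A test without active positions creates no demands. Otherwise, let $i_1<\dots<i_\ell$ be its active positions. Create demands $z_{j,1},\dots,z_{j,\ell-1}$ for each lane $j$, and one demand $z_*$ common to all lanes. Write $z_{j,\ell}=z_*$. For the input $u_{i_h,j}$, the map $\varphi_t$ sends

- its accepted label links to $z_{j,h}$, and
- its reserve link to $z_{j,h-1}$, if $h\ge2$.

Within a scenario, each input is used by at most one test, lane and active position. Hence $\varphi_t$ is well defined. All positions of the first test are active, so $Z_t\neq\emptyset$.

**Lemma 3.3 (Lane structure).** *A set that serves a scenario passes all its tests. The converse holds for sets that contain all reserve links.*

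*Proof.* Different tests of a scenario use disjoint inputs and demands, so it suffices to consider one test with $\ell\ge1$.

The demand $z_*$ must be served by an accepted link of $u_{i_\ell,j}$ for some $j$. Suppose that an accepted link of $u_{i_h,j}$ serves $z_{j,h}$, where $h\ge2$. The reserve link of this input is then unavailable. So $z_{j,h-1}$ must be served by an accepted link of $u_{i_{h-1},j}$. By downward induction, lane $j$ is open.

Conversely, suppose that lane $j$ is open. Serve $z_{j,1},\dots,z_{j,\ell}$ by accepted links. In every other lane $j'$, serve $z_{j',h}$ by the reserve link of $u_{i_{h+1},j'}$, for $h<\ell$. ∎

### 3.3. An illustration of the construction

Take a gadget with two lanes, two active positions and one accepted link at each position. For $j\in\{0,1\}$, its relevant links are as follows.

| Input | Link | Demand |
|---|---|---|
| $u_{1,j}$ | accepted link $\alpha_j$ | $z_{j,1}$ |
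| $u_{2,j}$ | reserve link $\rho_j$ | $z_{j,1}$ |
| $u_{2,j}$ | accepted link $\beta_j$ | $z_*$ |

The set $\{\alpha_0,\beta_0,\rho_1\}$ serves all three demands. The set $\{\alpha_0,\beta_1,\rho_1\}$ also has a link for every demand, but it fails because $\beta_1$ and $\rho_1$ share an input. With dedicated inputs both sets would succeed. Sharing is what forces all positions to agree on one lane.

## 4. Correctness of the Reduction

### 4.1. A satisfying labeling implies a sparse selection

**Lemma 4.1.** *If the Label Cover instance has value $1$, then for every outcome of the construction some set of $2m$ links serves all scenarios.*

*Proof.* Let $(a_v),(b_w)$ satisfy every edge. For each input $u=(i,v,j)$, select its reserve link and the link $(u,a_v)$. In a test drawn at $w$, we have $\pi_i(a_{v_i})=b_w$ for all $i$. Hence lane $g(b_w)$ is open, and Lemma 3.3 applies. ∎

### 4.2. Small value excludes every sparse selection

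The function $g$ plays the role of the partition systems of Feige (1998). Drawing few tests and taking a union bound over selections follows the sparsification method of Trevisan (2001).

**Lemma 4.2.** *If the Label Cover instance has value at most $D^{-7}$, then with probability at least $9/10$ no set of at most $mD/1600$ links serves all scenarios.*

*Proof.* Reveal the $M=qN/100$ tests in order. By (3.1), $M\ge8\kappa mD$. In Steps 1–3, probabilities refer to one test and are conditional on all earlier tests.

**Step 1: Few tests are degenerate.** Fix $\Gamma\subseteq[L]\times V$ with $|\Gamma|\le LN/100$. Call position $i$ *good* if it is active and $(i,v_i)\notin\Gamma$. Call the test *$\Gamma$-degenerate* if fewer than $L/2$ positions are good.

By biregularity, each $v_i$ is uniform on $V$. Fewer than $N/100$ tests precede this one in its scenario. So the expected number of positions that are not good is at most $L/100+L/100$. Markov's inequality gives

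$$
\Pr[\text{the test is }\Gamma\text{-degenerate}]\le 1/25. \tag{4.1}
$$

Now fix $S$ with $|S|\le mD/1600=LND^2/1600$. Let $\Gamma(S)$ consist of the pairs $(i,v)$ whose $D$ inputs together carry more than $D^2/16$ label links of $S$. Then $|\Gamma(S)|\le LN/100$.

**Step 2: Projected label lists rarely intersect.** For $(i,v)\notin\Gamma(S)$, let $S_{i,v}$ be the set of labels $a$ such that $((i,v,j),a)\in S$ for some $j$. For $(i,v)\in\Gamma(S)$, put $S_{i,v}=\emptyset$. Every such list has size at most $D^2$.

For $i\ne i'$, let $\eta$ be the probability that $\pi_i(S_{i,v_i})$ and $\pi_{i'}(S_{i',v_{i'}})$ intersect. Define a random labeling as follows. Each $v$ takes a uniform label from $S_{i,v}$. Each $w$ chooses a uniform incident edge $v'w$ and takes the image, under the map of that edge, of a uniform label from $S_{i',v'}$. An arbitrary label is used when a list is empty.

This labeling satisfies at least a fraction $\eta/D^4$ of the edges in expectation. Hence $\eta\le D^{-3}$. A union bound shows that the sets $\pi_i(S_{i,v_i})$ are pairwise disjoint, except with probability at most $L^2D^{-3}\le1/D$.

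**Step 3: Disjoint lists rarely open a lane.** Condition on $w$ and the $L$ edges. Suppose that the projected lists are pairwise disjoint and that the test is not $\Gamma(S)$-degenerate.

Fix a lane $j$. For a good position $i$, let $O_i$ be the event that $S$ contains a link accepted by lane $j$ at position $i$. A given label link of the pair $(i,v_i)$ is accepted there with probability $D^{-2}$, because $\sigma_i$ and one value of $g$ must both take prescribed values. Thus $\Pr[O_i]\le1/16$.

The event $O_i$ depends only on $\sigma_i$ and on the restriction of $g$ to $\pi_i(S_{i,v_i})$. These events are therefore independent. Lane $j$ is open with probability at most $16^{-L/2}=D^{-2}$, and some lane is open with probability at most $1/D$.

Call a test *$S$-lucky* if $S$ passes it and it is not $\Gamma(S)$-degenerate. Steps 2 and 3 give

$$
\Pr[\text{the test is }S\text{-lucky}]\le 2/D. \tag{4.2}
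$$

**Step 4: A union bound.** Suppose that each of $M$ successive events has conditional probability at most $\theta\le1$ given the past. Then at least $M/2$ of them occur with probability at most $2^M\theta^{M/2}$.

There are at most $2^{LN}$ sets $\Gamma$. By (4.1), the probability that one of them has at least $M/2$ degenerate tests is at most

$$
2^{LN}(2/5)^M\le2^{LN-M}\le1/128.
$$

There are at most $mD^\kappa$ links. So the number of sets of at most $mD$ links is at most $(\mathrm eD^{\kappa-1})^{mD}\le D^{\kappa mD}$. By (4.2) and $D\ge64$, the probability that some $S$ as in Step 1 has at least $M/2$ lucky tests is at most

$$
D^{\kappa mD}(8/D)^{M/2}\le D^{\kappa mD-M/4}\le D^{-\kappa mD}\le1/64.
$$

If such an $S$ serves all scenarios, then it passes all tests by Lemma 3.3. Every test is then $\Gamma(S)$-degenerate or $S$-lucky, so one of these two events occurs. Their total probability is less than $1/10$. ∎

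## 5. Inapproximability and Complexity Consequences

**Theorem 5.1.** *There is a constant $c>0$ such that, for every sufficiently large fixed $q$, problem $P_q$ has no randomized $c\sqrt{q/\log q}$-approximation unless $\mathrm{NP}=\mathrm{RP}$. This holds even if every topology has one source SCC and is acyclic apart from self-loops, and every state has at most one admissible link.*

*The same bound holds for $P_{\rm num}$ on integer matrices with $q$ distinct integer eigenvalues.*

*Proof.* Let $L$ be the largest integer with $800\kappa L4^L\le q$. For large $q$, (3.1) holds. By maximality of $L$,

$$
D^2>\frac{q}{3200\,\kappa(L+1)},\qquad\text{so}\qquad D=\Omega\bigl(\sqrt{q/\log q}\bigr).
$$

Suppose that a randomized $(D/14400)$-approximation exists. Given a 3SAT formula, apply Theorem 3.1, the construction of Section 3.2 and Lemma 3.2(a). For fixed $q$ this takes polynomial time. Reject if the set of all links is infeasible. Otherwise run the approximation, and accept if it returns at most $mD/1600$ links.

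If the formula is satisfiable, then $\mathrm{OPT}\le2m+1\le3m$ by Lemma 4.1. The expected output size is at most $mD/4800$, so we accept with probability at least $2/3$. If the formula is unsatisfiable, we accept with probability at most $1/10$ by Lemma 4.2. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982).

For $P_{\rm num}$, use $q-1$ scenarios and Lemma 3.2(b). ∎

Each topology in this reduction satisfies the grouping condition of Zhang et al. (2024), and on its own it is solved by one bipartite matching computation.

**Corollary 5.2.** *For every $\varepsilon\in(0,1)$, problem $P_{\rm num}$ has no randomized $2^{(\log n)^{1-\varepsilon}}$-approximation, unless NP has bounded-error randomized algorithms running in quasi-polynomial time.*

*Proof.* Choose $b$ with $(b+1)(1-\varepsilon)<b$. For a formula of size $\mu$, take $L=\lceil(\log\mu)^b\rceil$ and $800\kappa LD^2$ scenarios. The construction with Lemma 3.2(b) takes time $\mu^{O(L)}$, so $\log n=O((\log\mu)^{b+1})$. Thus $(\log n)^{1-\varepsilon}=o(L)$. For large $\mu$ the stated ratio is below $D/14400$, and the preceding proof applies. ∎

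We next define the LP relaxation. Let $\mathcal B_h$ range over the requirements of Lemma 2.1, and let $d_h$ be the rank of $\mathcal B_h$. Put

$$
\mathrm{LP}=\min\Bigl\{\sum_{e\in E}y_e:\ y\ge x^h,\ \ x^h\in\operatorname{conv}\{\mathbf 1_I:I\in\mathcal B_h\}\ \text{for all }h\Bigr\}. \tag{5.1}
$$

By Edmonds' matroid intersection theorem, each convex hull is the intersection of two base polytopes. Hence (5.1) is solvable in polynomial time (Schrijver, 2003, Chapters 40–41). Every feasible selection gives a feasible $y$, and the coordinates of $x^h$ sum to $d_h$. Therefore

$$
\max_h d_h\le\mathrm{LP}\le\mathrm{OPT}. \tag{5.2}
$$

**Proposition 5.3.** *For every $q$, some instance of $P_q$ has $\mathrm{OPT}/\mathrm{LP}\ge\sqrt q/24$. For infinitely many $n$, some instance of $P_{\rm num}$ has $\mathrm{OPT}/\mathrm{LP}=\Omega((n/\log n)^{1/3})$.*

*Proof.* We may assume $q\ge5$. Let $D=2^L$ be the largest power of two with $D^2<q$, so that $D\ge\sqrt q/2$. Take inputs $(i,j)\in[L]\times\mathbb Z_D$, each with $D$ label links and one reserve link.

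Each scenario consists of one test with all $L$ positions active. Lane $j$ uses the input $(i,j+\sigma_i)$ at position $i$, and accepts one uniformly chosen label link of that input. The shifts are uniform, and all choices are independent. Define demands as in Section 3.2, so that Lemma 3.3 applies.

Let $y$ equal $1/D$ on label links, and $1$ on reserve links and on $e_0$. For any scenario and lane, the accepted links of that lane and the reserve links serve the scenario. Add $e_0$ to each of these $D$ sets. Their average is dominated by $y$, so $\mathrm{LP}\le2LD+1\le3LD$.

Fix a set of at most $LD^2/4$ label links. Let $\theta_i$ be the fraction of the $D^2$ label links at position $i$ that it contains. By the inequality of arithmetic and geometric means, a given lane is open with probability $\prod_i\theta_i\le4^{-L}=D^{-2}$. The set therefore passes all tests with probability at most $D^{-q}$.

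There are only $2^{LD^2}=D^{D^2}<D^q$ sets of label links. So for some outcome $\mathrm{OPT}>LD^2/4$, and the gap is at least $D/12$. With $q=D^2+1$, Lemma 3.2(b) gives $n=O(D^3\log D)$, which proves the second claim. ∎

## 6. Approximability

The algorithm has one parameter $T>0$.

1. Compute an optimal solution $y$ of (5.1).
2. Form a set $R$ by including each link $e$ independently with probability $\min\{1,Ty_e\}$.
3. For each $h$, use weighted matroid intersection to find $I_h\in\mathcal B_h$ that minimizes $|I_h\setminus R|$.
4. Return $R\cup\bigcup_hI_h$.

The output is always feasible, and $\mathbb E|R|\le T\cdot\mathrm{LP}$. It remains to bound the number of links added in step 3.

It is known that a suitable sample contains a common independent set of nearly full size (Chakrabarty et al., 2019). That does not bound the cost of step 3, because adding one element can require a long augmenting path of unsampled links. The next lemma bounds the completion cost directly.

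Its proof shows that a certificate of this cost is determined by at most $2d$ sampled elements. We then use the counting argument behind the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). The tail bound uses the block argument of Bousquet et al. (2020).

**Lemma 6.1 (Completion of a sample).** *Let $\mathcal B$ be the family of common bases of two rank-$d$ matroids $\mathcal N_1,\mathcal N_2$ on $E$. Let $x$ be a convex combination of their incidence vectors. Put $\delta(R)=\min_{I\in\mathcal B}|I\setminus R|$. If $R$ contains each $e$ independently with probability at least $1-\exp(-Tx_e)$, then*

$$
\mathbb E\,\delta(R)\le\frac{2d}{T}
\qquad\text{and}\qquad
\Pr[\delta(R)>0]\le16^d\exp(-T/2).
$$

*Proof.* We may assume $d\ge1$. Since $\delta$ is nonincreasing, we may also assume that the inclusion probabilities equal $1-\exp(-Tx_e)$.

For $I\in\mathcal B$, define a directed multigraph $G_I$ on the vertex set $I$, with loops allowed. It has an arc $a\to b$ labeled $f\in E\setminus I$ whenever $I-a+f$ is a base of $\mathcal N_1$ and $I-b+f$ is a base of $\mathcal N_2$. Given costs $c$ on $E$, this arc has length $c(f)-c(b)$.

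We use the optimality criterion for weighted matroid intersection: $I$ has minimum cost in $\mathcal B$ if and only if $G_I$ has no closed walk of negative length. This is Theorem 41.5 of Schrijver (2003), with each two-arc path $a\to f\to b$ of the usual exchange graph written as one arc.

**Step 1: A certificate.** For any $R\subseteq E$, let $c_R$ be $0$ on $R$ and $1$ elsewhere. Fix a linear order on $\mathcal B$, and let $I=I(R)$ be the first member of minimum $c_R$-cost. Then $c_R(I)=\delta(R)$.

For $b\in I$, let $p_R(b)$ be the minimum length of a walk in $G_I$ that ends at $b$, where the empty walk is allowed. This is finite by the criterion. Every arc $a\to b$ labeled $f$ satisfies

$$
p_R(b)\le p_R(a)+c_R(f)-c_R(b). \tag{6.1}
$$

Define the certificate $\Psi(R)=(I,\ I\cap R,\ p_R)$.

**Step 2: The certificate has a small core.** We claim that some $K(R)\subseteq R$ with $|K(R)|\le2d$ satisfies

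$$
K(R)\subseteq R'\subseteq R\quad\Longrightarrow\quad\Psi(R')=\Psi(R). \tag{6.2}
$$

Add a root to $G_I$, with an arc of length zero to every vertex. Choose a shortest-path arborescence from the root. It realizes all the values $p_R(b)$ and has at most $d$ labeled arcs. Let $F$ be the set of their labels, and put $K(R)=R\cap(I\cup F)$.

For $R'$ as in (6.2), we have $c_{R'}\ge c_R$, with equality on $I\cup F$. Hence $I$ still has minimum cost, and no new minimizer appears. So $I(R')=I$, and also $I\cap R'=I\cap R$. No arc becomes shorter, and the arcs of the arborescence keep their lengths. Thus $p_{R'}=p_R$, which proves (6.2).

**Step 3: Violating elements bound the completion cost.** Let $H(R)$ consist of $I\setminus R$ and of every $f\notin I$ that labels some arc $a\to b$ with

$$
p_R(b)>p_R(a)-c_R(b).
$$

The set $H(R)$ depends only on $\Psi(R)$, because $I\cap R$ determines $c_R$ on $I$. By (6.1),

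$$
H(R)\cap R=\emptyset. \tag{6.3}
$$

Let $c'$ be the indicator function of $H(R)$. It agrees with $c_R$ on $I$. Inequality (6.1) remains valid with $c'$ in place of $c_R$ and the same $p_R$. Indeed, it is unchanged for $f\in H(R)$, and it holds by the definition of $H(R)$ for every other label $f$.

Summing these inequalities shows that no closed walk has negative $c'$-length. So $I$ has minimum $c'$-cost in $\mathcal B$. Since $x$ is a convex combination of members of $\mathcal B$,

$$
\delta(R)=c'(I)\le\sum_{e\in H(R)}x_e. \tag{6.4}
$$

**Step 4: The expectation.** Write $P(R)$ for the probability that the sample equals $R$. For $e\notin R$,

$$
P(R+e)=\bigl(\exp(Tx_e)-1\bigr)P(R)\ge Tx_eP(R).
$$

Together with (6.3) and (6.4), this gives

$$
T\,\mathbb E\,\delta(R)\le\sum_R\sum_{e\in H(R)}P(R+e)
=\sum_{R'}P(R')\,\bigl|\{e\in R':e\in H(R'-e)\}\bigr|.
$$

If $e\in R'\setminus K(R')$, then $H(R'-e)=H(R')$ by (6.2), and this set does not contain $e$ by (6.3). So every element counted on the right lies in $K(R')$. The sum is therefore at most $2d$.

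**Step 5: The tail bound.** Generate $R$ as the union of $4d$ independent samples. Each includes $e$ with probability $1-\exp(-Tx_e/(4d))$. For $Q\subseteq[4d]$, let $R_Q$ be the union of the samples indexed by $Q$.

Some $Q$ of size $2d$ has $K(R)\subseteq R_Q$, and then $H(R_Q)=H(R)$. If $\delta(R)>0$, this set has $x$-weight at least $1$ by (6.4). By (6.3), the other $2d$ samples all avoid it.

For fixed $Q$, these other samples are independent of $R_Q$. They avoid a given set of $x$-weight at least $1$ with probability at most $\exp(-T/2)$. There are at most $16^d$ choices of $Q$, which completes the proof. ∎

**Theorem 6.2.** *Problem $P_q$ has a randomized $4\sqrt q$-approximation, even when $q$ is part of the input. The expected size of its output is at most $4\sqrt q\cdot\mathrm{LP}$.*

*Proof.* By Lemma 6.1 and (5.2), each requirement $\mathcal B(\mathcal M_t)$ adds at most $2\,\mathrm{LP}/T$ links in expectation.

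The links into a source SCC have total $y$-weight at least $1$. So $R$ misses all of them with probability at most $\exp(-T)\le1/T$. By (5.2), each topology has at most $\mathrm{LP}$ source SCCs. Hence each $\mathcal R_t$ adds at most $\mathrm{LP}/T$ links in expectation.

The expected output size is therefore at most $(T+3q/T)\,\mathrm{LP}$. For $T=\lceil\sqrt{3q}\rceil\ge2$,

$$
T+\frac{3q}{T}=2\sqrt{3q}+\frac{(T-\sqrt{3q})^2}{T}\le2\sqrt{3q}+\frac12\le4\sqrt q.\qquad∎
$$

Together with Proposition 5.3, this shows that the worst-case integrality gap for $P_q$ is $\Theta(\sqrt q)$. The next result shows that hard instances need inputs with many links. Its proof uses the sampling analysis for a single matroid, as in Gupta et al. (2014).

**Proposition 6.3.** *If every input has at most $\Delta$ admissible links, then $P_q$ has a randomized $(\Delta\lceil\ln2q\rceil+1)$-approximation. In particular, dedicated inputs allow ratio $\ln(2q)+2$.*

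*Proof.* Let $y(u)$ be the total $y$-weight of the links of input $u$, and put $T=\lceil\ln2q\rceil$. In step 2, sample each input independently with probability $\min\{1,Ty(u)\}$, and let $R$ contain all links of the sampled inputs. Then $\mathbb E|R|\le\Delta T\cdot\mathrm{LP}$.

Give each input an independent exponential clock of rate $y(u)$. The sample stochastically dominates the set of inputs whose clocks ring by time $T$. It suffices to bound the completion costs for this smaller set. It misses any given source SCC with probability at most $\exp(-T)$.

Fix $t$, and let $d$ be the rank of $\mathcal B(\mathcal M_t)$. By Rado's theorem on induced matroids (see Schrijver, 2003), the input sets of the members of $\mathcal B(\mathcal M_t)$ are the bases of a matroid on $U$. Let $d-r(\tau)$ be the rank of the inputs whose clocks have rung by time $\tau$.

Every base has at least $r(\tau)$ inputs outside the span of these inputs. By (5.1), the inputs outside the span therefore have total rate at least $r(\tau)$. Thus $\frac{\mathrm d}{\mathrm d\tau}\mathbb E\,r(\tau)\le-\mathbb E\,r(\tau)$, and $\mathbb E\,r(T)\le d\exp(-T)$.

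Some base has only $r(T)$ inputs whose clocks have not rung. A member of $\mathcal B(\mathcal M_t)$ with this input set needs at most $r(T)$ further links. By (5.2), the expected output size is at most $(\Delta T+2q\exp(-T))\,\mathrm{LP}\le(\Delta T+1)\,\mathrm{LP}$. ∎

**Corollary 6.4 (Known state matrices).** *Let $k$ be the largest geometric multiplicity of an eigenvalue of $A$. Under the assumptions of Section 2.2, problem $P_{\rm num}$ has a randomized approximation with ratio*

$$
O\Bigl(\min\bigl\{\sqrt q,\ \sqrt{n/k},\ k+\log q\bigr\}\Bigr).
$$

*In particular, it has a randomized $O(n^{1/3})$-approximation.*

*Proof.* Put $\nu=\min\{q,n/k\}$. Since $\sum_tk_t\le\min\{qk,n\}$ and $k\le\mathrm{LP}$, we have $\sum_tk_t\le\nu\cdot\mathrm{LP}$. The first bound of Lemma 6.1 gives ratio $T+2\nu/T$. This is $O(\sqrt\nu)$ for $T=\lceil\sqrt\nu\rceil$.

Alternatively, take $T=\lceil2k\ln16+2\ln q\rceil$. By the second bound, $R$ fails to meet any given requirement with probability at most $1/q$. Each failure adds at most $k\le\mathrm{LP}$ links, so the ratio is at most $T+1$.

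For the last claim, use the first choice when $k\ge n^{1/3}$. Otherwise use the second choice and $q\le n$. ∎

## 7. Conclusions and Scope

Unless $\mathrm{NP}=\mathrm{RP}$, the best randomized approximation ratio for sparsest input-link selection over $q$ topologies lies between $c\sqrt{q/\log q}$ and $4\sqrt q$ for all large fixed $q$. Dedicated inputs allow a logarithmic ratio. The competition between links of one input, which Zhang et al. (2026) used to prove NP-hardness, thus causes a polynomial loss when several topologies must be served. The same orders hold for a known state matrix with $q$ distinct eigenvalues and given left eigenspaces.

Both the algorithm and the reduction are randomized, and all links have unit cost. The results do not improve the factor $2$ for $q=1$. A factor $O(\sqrt{\log q})$ remains between the two bounds, and Proposition 5.3 shows that no guarantee relative to (5.1) can remove it. For known state matrices, the exponent $1/3$ is optimal relative to this relaxation, but we do not prove that it is optimal among all polynomial-time algorithms.
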